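\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\Fbar}{\overline{\mathbb{F}}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\rk}{\operatorname{rank}}

\title{Extending Linear Exact-Repair Regeneration Codes in Place}
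\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a \emph{given} linear exact-repair regeneration code can accept new nodes, while the old nodes keep their contents and the normalized storage and repair-bandwidth stay the same. Elyasi and Mohajer showed that a random node works at one point of the tradeoff with $d=k$. We prove that for arbitrary $(k,d)$, storage $\alpha$, bandwidth $\beta$ and file size $F$, every linear code with at least $2d\cdot 3^{(\alpha F)^2}$ nodes extends to any length $n'$. The new nodes are independent random points of an algebraic variety, and they encode across $O(\log n')$ stripes of the old code. Two further ensembles handle short codes, given enough stripes. For $d=k$, every linear code at a corner point of the optimum tradeoff that has helper-independent repair and at least $k+2$ nodes accepts one more node. Every linear minimum bandwidth code with $d=k$, and every linear minimum storage code with $d=k+1$, extends to any length. Some hypothesis is necessary: for each $k\geq4$ there are optimum linear $(k+1,k,k)$ codes with no linear extension to $2k-2$ nodes.
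\end{abstract}

\section{Introduction}
A distributed storage system (DSS) protects a file by spreading it over unreliable nodes. In an $(n,k,d)$ regeneration code, a file of $F$ symbols is kept on $n$ nodes of capacity $\alpha$. Any $k$ nodes determine the file, and any $d$ nodes can rebuild a lost one by sending $\beta$ symbols each. Dimakis et al.~\cite{dimakis} found the tradeoff between $\alpha$ and $\beta$ when the rebuilt node may differ from the lost one. Under exact repair (ER) the two must coincide, and the tradeoff can be strictly worse~\cite{tian433}.

The ER tradeoff is now largely understood. For linear codes with $d=k$ the converse is due to \cite{emt,prakash,duursma}. Tian recently proved it for nonlinear codes with $d=k$~\cite{tiankd}, and obtained the linear tradeoff for all $(n,k,d)$~\cite{tianlin}. Mohajer settled nonlinear codes with $k=4$~\cite{mohajer4}. None of these tradeoffs depends on $n$.

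On the side of constructions, product-matrix codes \cite{pm} cover the minimum bandwidth (MBR) point and part of the minimum storage (MSR) range. Layered codes \cite{layered}, determinant codes \cite{det,dethi}, cascade codes \cite{cascade} and moulin codes \cite{moulin} reach interior points. Several of these families are designed so that nodes can be added later. Other work on growing a system treats the new node as a functional repair \cite{zhang}, or stores extra symbols on the old nodes \cite{zorgui}.

The existence of long optimum codes does not tell us whether a code that is already in use can be made longer. To our knowledge, the only earlier result of this kind at an interior point is that of Elyasi and Mohajer~\cite{em}. They proved that \emph{every} linear $(n,k,k)$ code with $(\alpha,\beta,F)=(k,k-1,k^2-1)$ accepts a uniformly random subspace as a new node, with high probability over a large field. Uniform sampling fails in general. At the MBR point with $k\geq 3$, for instance, a new node has to intersect every old one, which a typical subspace does not do.

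In this work we show that random extension is nevertheless a general phenomenon, once the ensemble is built from the given code. The starting observation is that an old node meets every requirement placed on a new node, except those in which it takes part itself. We therefore look for an irreducible family of candidates that interpolates between copies of old nodes. For sufficiently long linear codes such a family exists at all parameters, optimum or not. For helper-independent codes with $d=k$ and $n\ge k+2$, we construct a family for one new node explicitly, at every corner point. At the MSR point with $d=k+1$ we use a different method, in which the new node changes from stripe to stripe.

Section~\ref{sec:result} states the results and their limits. Section~\ref{sec:struct} describes the structure of optimum codes with $d=k$ and a sufficient condition on a new node. The three ensembles are analyzed in Section~\ref{sec:prob}, and the proofs are completed in Section~\ref{sec:proof}.

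\section{The Model and Main Results}
\label{sec:result}
All codes in this paper are linear. Let $2\leq k\leq d<n$ and $I_n=\{1,\dots,n\}$. An $(n,k,d)$ code $\cC$ with parameters $(\alpha,\beta,F)$ consists of an $F$-dimensional space $\cF$ over $\bbF_q$ and subspaces $\cW_1,\dots,\cW_n$ of dimension at most $\alpha$, with two properties.
\begin{itemize}
\item \emph{Data recovery:} any $k$ of the $\cW_j$ span $\cF$.
\item \emph{Node repair:} for every node $i$ and every set $A$ of $d$ other nodes, there are subspaces $\cS_j^i[A]\subseteq\cW_j$ of dimension at most $\beta$ such that $\cW_i\subseteq\sum_{j\in A}\cS_j^i[A]$.
\end{itemize}
The code is \emph{helper-independent} if $\cS_j^i=\cS_j^i[A]$ can be chosen independently of $A$. A \emph{stripe} is an independent copy of the code, and $L$ stripes of a space $\cV$ are written $\cV^L=\cV\otimes\bbF_q^L$.

\begin{definition}
An \emph{extension} of $\cC$ to $n'>n$ nodes with $L$ stripes is an $(n',k,d)$ code on $\cF^L$, with parameters $(L\alpha,L\beta,LF)$, whose first $n$ nodes are $\cW_1^L,\dots,\cW_n^L$. We call $\cC$ \emph{scalable} if it has an extension to $n'$ nodes for every $n'>n$.
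\end{definition}

Thus no stored symbol changes, and the normalized pair $(\bar\alpha,\bar\beta)=(\alpha/F,\beta/F)$ is preserved exactly. An extension of an extension is again an extension. Enlarging the field is a special case of striping, since a code on $\cF\otimes\bbF_{q^L}$ is a code on $\cF^L$ over $\bbF_q$.

Our first result holds for all parameters and does not assume optimality.

\begin{thm}
\label{thm:long}
Every linear $(n,k,d)$ code $\cC$ with parameters $(\alpha,\beta,F)$ and
\[
n\geq 2d\cdot 3^{(\alpha F)^2}
\]
is scalable. More precisely, there is a constant $c=c(\cC)$ with the following property. For all $n'>n$ and $0<\epsilon<1$, there are $L\leq c\log(n'/\epsilon)$ and a distribution on $\bbF_{q^L}$-subspaces of $\cF\otimes\bbF_{q^L}$ such that $n'-n$ independent samples extend $\cC$ with probability at least $1-\epsilon$.
\end{thm}

The order $\log n'$ is the best possible when $F>(k-1)\alpha$. To see this, fix $k-2$ nodes of an extension. For each remaining node, some nonzero functional on $\cF^L$ vanishes on it and on the fixed nodes. These functionals are distinct by data recovery, so $n'-k+2\leq q^{LF}$.

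The remaining results concern short codes. For $d=k$, the optimum tradeoff is described by $F\leq k\alpha$ and
\begin{equation}
r(r+1)F\leq r(r-1)(k+1)\alpha+k(k+1)\beta,\qquad r=1,\dots,k.
\label{eq:tradeoff}
\end{equation}
Its $m$-th corner point, for $m=1,\dots,k$, is
\[
(\bar\alpha,\bar\beta)=\left(\frac{m+1}{m(k+1)},\ \frac{m+1}{k(k+1)}\right).
\]
Corner $1$ is MBR, corner $k$ is MSR, and corner $k-1$ is the one studied in \cite{em}. For $2\le r\le k$, inequality \eqref{eq:tradeoff} is tight on the segment between corners $r-1$ and $r$.

\begin{thm}
\label{thm:corner}
Let $\cC$ be a helper-independent linear $(n,k,k)$ code at the $m$-th corner point, with $n\geq k+2$. Then $\cC$ has an extension to $n+1$ nodes. Over any finite field $\bbK\supseteq\bbF_q$ with $|\bbK|\geq n$, the random node \eqref{eq:newnode} uses $L=m(n-k-1)$ stripes and succeeds with probability at least
\[
1-\binom nk\frac{mL\alpha}{|\bbK|}.
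\]
\end{thm}

At the MBR point helper-independence is automatic, so the step can be repeated.

\begin{cor}
\label{cor:mbr}
Every linear $(n,k,k)$ MBR code is scalable.
\end{cor}

The next theorem needs no repair property of the old nodes. We call $n$ subspaces of dimension $\alpha$ in a $k\alpha$-dimensional space an $(n,k)$ \emph{MDS code} if any $k$ of them span it.

\begin{thm}
\label{thm:mds}
Let $\cW_1,\dots,\cW_n$ be an $(n,k)$ MDS code, and let $n'>n\geq k+1$. For some $L$, there is an $(n',k)$ MDS code whose first $n$ nodes are $\cW_1^L,\dots,\cW_n^L$ and which has the following property. For every $k\leq d<n'$, any node can be repaired from any $d$ helpers sending $L\alpha/(d-k+1)$ symbols each, provided that at most $k+1$ of these $d+1$ nodes are old.
\end{thm}

\begin{cor}
\label{cor:msr}
Every linear $(n,k,k+1)$ MSR code is scalable.
\end{cor}

This includes every linear $(k+2,k,k+1)$ MSR code, however it was constructed. Finally, optimality alone does not imply scalability. Part (a) below is a mild generalization of \cite{em}, included for comparison.

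\begin{thm}
\label{thm:limits}
Let $d=k$.
\begin{enumerate}[(a)]
\item Every linear code on the closed segment between corners $k-1$ and $k$ is scalable.
\item For $k\geq4$, at every rational point of the tradeoff strictly between corners $1$ and $k-2$, some linear $(k+1,k,k)$ code has no extension to $2k-2$ nodes, with any number of stripes.
\end{enumerate}
\end{thm}

These results leave several questions open. For $d=k$, Corollary~\ref{cor:mbr} and Theorem~\ref{thm:limits} decide whether all optimum codes are scalable at every rational point outside the segment between corners $k-2$ and $k-1$. For $2\leq m\leq k-2$, Theorem~\ref{thm:corner} gives only one new node, because the repair of that node may depend on the helper set. The length required in Theorem~\ref{thm:long} and the number of stripes in Theorem~\ref{thm:mds} are very large, and we do not claim that either is necessary.

\section{Code Structure and Well-Aligned Nodes}
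\label{sec:struct}
This section concerns $d=k$. It is not needed for Theorems~\ref{thm:long} and~\ref{thm:mds}.

\subsection{Layered Systems}
We first put the layered codes of \cite{layered} in the language of subspaces. A \emph{relation} among subspaces is a tuple of vectors, one from each, with sum zero. A \emph{layer} of weight $w_G\geq0$ on a set $G$ of at least two nodes is a space $\cF_G$ with $w_G$-dimensional subspaces $\cE_{G,j}$, $j\in G$, such that $\cF_G$ is the direct sum of any $|G|-1$ of them. The space $\cP_G$ of relations among these subspaces projects bijectively onto each $\cE_{G,j}$. Hence a layer on $G$ is determined up to isomorphism by its weight.

A set $A$ of $k+1$ nodes is \emph{layered} if there are layers with
\begin{equation}
\cF=\bigoplus_{G\subseteq A}\cF_G,\qquad \cW_j=\bigoplus_{j\in G\subseteq A}\cE_{G,j}\quad(j\in A).
\label{eq:layered}
\end{equation}
Any $k$ of these nodes then span $\cF$, and node $i$ is repaired by
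\begin{equation}
\cS_j^i=\bigoplus_{\{i,j\}\subseteq G\subseteq A}\cE_{G,j}.
\label{eq:layerrepair}
\end{equation}
So a layered system is a $(k+1,k,k)$ code whose parameters are read off from its weights. We need the following description of equality in \eqref{eq:tradeoff}, which is proved in the Appendix.

\begin{prop}
\label{prop:layered}
Suppose a $(k+1,k,k)$ code meets \eqref{eq:tradeoff} with equality for some $2\leq r\leq k$. Then it is layered, and its nonzero layers have size $r$ or $r+1$. All nodes have dimension $\alpha$. Any valid repair subspaces have dimension $\beta$ and are given by \eqref{eq:layerrepair}, for a suitable choice of the layers. At the $m$-th corner point, all nonzero layers have size $m+1$.
\end{prop}

Suppose all nonzero layers of $A$ have size at least $\ell$, and let $G\subseteq A$ have size $\ell$. Every other nonzero layer has a node outside $G$. Therefore
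\begin{equation}
\cP_G\ \text{is the space of all relations among } \cW_j,\ j\in G.
\label{eq:intrinsic}
\end{equation}
In a longer code, it follows that $w_G$ and $\cE_{G,j}$ do not depend on the $(k+1)$-set $A\supseteq G$ used to define them.

For the rest of this section $\cC$ is as in Theorem~\ref{thm:corner}, regarded over $\bbK$, and stripes are taken over $\bbK$. The letter $M$ denotes a set of $m$ nodes, and $M+l$ stands for $M\cup\{l\}$.

\begin{prop}
\label{prop:U}
For $j\in M$, the space
\begin{equation}
\cU_{M,j}=\bigoplus_{l\in A\setminus M}\cE_{M+l,j}
\label{eq:U}
\end{equation}
is the same for all $(k+1)$-sets $A\supseteq M$. Moreover, all $(m+1)$-sets have the same weight $w$, and $\alpha=\binom km w$.
\end{prop}

\begin{proof}
By \eqref{eq:layered} and \eqref{eq:layerrepair}, the right side of \eqref{eq:U} equals $\cW_j\cap\bigcap_{i\in M\setminus\{j\}}\cS_j^i$. By helper-independence this does not involve $A$.

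Let $l,l'\notin M$ be distinct. Since $n\geq k+2$, some $(k+1)$-set contains $M+l$ and avoids $l'$. Exchanging $l$ for $l'$ in it and comparing dimensions in \eqref{eq:U} gives $w_{M+l}=w_{M+l'}$. Any two $(m+1)$-sets are connected by such exchanges. The value of $\alpha$ follows from \eqref{eq:layered}.
\end{proof}

\subsection{Well-Aligned Nodes}
The next definition adapts the well-aligned nodes of \cite{em} to an arbitrary corner. For a $k$-set $D$ of old nodes and $j\in M\subseteq D$, put
\[
\cQ^D_{M,j}=\cU_{M,j}\Big/\bigoplus_{l\in D\setminus M}\cE_{M+l,j}.
\]
Taking $A=D+l$ in \eqref{eq:U} shows that
\begin{equation}
\cE_{M+l,j}\longrightarrow\cQ^D_{M,j}\ \text{ is bijective for every } l\in I_n\setminus D.
\label{eq:Q}
\end{equation}

\begin{definition}
\label{def:well}
A subspace $\cW_\star\subseteq\cF^L$ is \emph{well-aligned with respect to $D$} if there are $Lw$-dimensional spaces $\cN_M$ and linear maps $\varphi_{M,j}:\cN_M\to\cU_{M,j}^L$, for $j\in M\subseteq D$, such that
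\begin{enumerate}[(1)]
\item $\cW_\star$ is the sum over $M\subseteq D$ of the spaces $\cE_{M+\star,\star}=\{\sum_{j\in M}\varphi_{M,j}(f): f\in\cN_M\}$;
\item each $\varphi_{M,j}$ induces a bijection from $\cN_M$ to $(\cQ^D_{M,j})^L$.
\end{enumerate}
\end{definition}

\begin{prop}
\label{prop:well}
If $\cW_\star$ is well-aligned with respect to $D$, then $\cW_\star$ and the nodes $\cW_j^L$, $j\in D$, form a $(k+1,k,k)$ code with parameters $(L\alpha,L\beta,LF)$.
\end{prop}

\begin{proof}
Take an old node $a\notin D$. The layers of $D+a$ give, for $j\in D$,
\[
\cF^L=\bigoplus_{G\subseteq D}\cF_G^L\ \oplus\bigoplus_{M\subseteq D}\bigoplus_{i\in M}\cE_{M+a,i}^L,\qquad
\cW_j^L=\bigoplus_{j\in G\subseteq D}\cE_{G,j}^L\ \oplus\bigoplus_{j\in M\subseteq D}\cE_{M+a,j}^L .
\]
Put $\cE_{M+\star,j}=\varphi_{M,j}(\cN_M)$. By \eqref{eq:Q} and condition (2), this space and $\cE^L_{M+a,j}$ are both complements of $\bigoplus_{l\in D\setminus M}\cE_{M+l,j}^L$ in $\cU_{M,j}^L$. That subspace lies in the first sum of each decomposition above. Both decompositions therefore remain valid when every $\cE^L_{M+a,j}$ is replaced by $\cE_{M+\star,j}$.

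Since each $\varphi_{M,j}$ is injective, the spaces $\cE_{M+\star,j}$, $j\in M+\star$, form a layer of weight $Lw$. By condition (1), the set $D+\star$ is layered, with weight $Lw$ on every $(m+1)$-set. These are the weights of $L$ stripes of $D+a$, so the parameters agree.
\end{proof}

\section{Probabilistic Methods for Appending New Nodes}
\label{sec:prob}

\subsection{An Ensemble for Long Codes}
Let $\cC$ be as in Theorem~\ref{thm:long}, and let $\Fbar$ be the algebraic closure of $\bbF_q$. We represent node $j$ by an $\alpha\times F$ matrix $\bG_j$ with row space $\cW_j$, viewed as a point of $\mathbb A=\Fbar^{\alpha\times F}$. A list of matrices is a code over $\Fbar$ when all tuples with distinct indices pass two \emph{tests}. The recovery test asks that $k$ stacked matrices have rank $F$. The repair test on $(\mathbf X_0,\dots,\mathbf X_d)$ asks that
\begin{equation}
\mathbf X_0=\sum_{j=1}^d\mathbf B_j\mathbf C_j\mathbf X_j
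\label{eq:test}
\end{equation}
for some $\alpha\times\beta$ matrices $\mathbf B_j$ and $\beta\times\alpha$ matrices $\mathbf C_j$ over $\Fbar$. A \emph{pattern} is a test in which $s\geq0$ positions are blank and the others hold old nodes with distinct indices. There are finitely many patterns.

We use the Zariski topology. The degree of a closed set means the sum of the degrees of its irreducible components. By Heintz's form of B\'ezout's inequality \cite{heintz}, $\deg(V\cap V')\leq\deg V\cdot\deg V'$, and the closure of a linear image of $V$ has degree at most $\deg V$. By Chevalley's theorem, the tuples passing a test form a constructible set. A dense constructible subset of an irreducible variety contains a nonempty open set.

The following argument is a quantitative use of a principle from model theory, that algebraically closed fields lack the finite cover property \cite{keisler}.

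\begin{prop}
\label{prop:variety}
There is an irreducible closed set $V\subseteq\mathbb A$ such that, for every pattern with $s$ blanks, the passing tuples are dense in $V^s$.
\end{prop}

\begin{proof}
Let $\Delta=3^{\alpha F}$. Put $c_{-1}=0$ and $c_\delta=d+\Delta c_{\delta-1}$ for $\delta\geq0$. For a closed set $V$, let $\nu(V)$ count the indices $j\in I_n$ with $\bG_j\in V$. Call an irreducible $V$ \emph{heavy} if
\[
\nu(V)>c_{\dim V}\deg V .
\]
The whole space $\mathbb A$ is heavy, because $c_{\alpha F}=d(1+\Delta+\dots+\Delta^{\alpha F})<2d\Delta^{\alpha F}\leq n$. Fix a heavy $V$ of least dimension $\delta$.

Fill all but one position of a test with \emph{arbitrary} matrices over $\Fbar$, and let $Z\subseteq\mathbb A$ be the set of matrices that pass in the remaining position. We claim that
\begin{equation}
\text{if $\bG_j\in Z$ for all but at most $d$ indices $j$, then $V\cap Z$ is dense in $V$.}
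\label{eq:dense}
\end{equation}
First, the closure of $V\cap Z$ has degree at most $\Delta\deg V$. For a recovery test $Z$ is open, so the closure is $V$ or empty. For a repair test, take the product of $V$ with the affine space of all $\mathbf B_j,\mathbf C_j$, and impose the $\alpha F$ equations \eqref{eq:test}, each of degree at most three. The resulting set has degree at most $\Delta\deg V$ and projects onto $V\cap Z$.

Suppose now that $V\cap Z$ is not dense in $V$. The components $V_i$ of its closure have dimension less than $\delta$, so none is heavy. Hence
\[
\nu(V)\leq d+\sum_i\nu(V_i)\leq d+c_{\delta-1}\Delta\deg V\leq c_\delta\deg V .
\]
This contradicts the choice of $V$ and proves \eqref{eq:dense}.

We finish by induction on $s$. A pattern without blanks passes because $\cC$ is a code. Consider a pattern with $s\geq1$ blanks. It uses at most $d$ old indices. Placing any unused old node in the last blank gives a pattern with $s-1$ blanks. By induction and the irreducibility of $V^{s-1}$, all these patterns pass on a common nonempty open set $U\subseteq V^{s-1}$. For each $y\in U$, claim \eqref{eq:dense} applies to the last blank, so the passing tuples are dense in $\{y\}\times V$. Their closure contains $U\times V$ and hence equals $V^s$.
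\end{proof}

A solution of \eqref{eq:test} over $\Fbar$ need not lie in the field of the nodes. The next proposition bounds the extension that is needed.

\begin{prop}
\label{prop:sample}
There are a finite field $\bbF_{q_1}\supseteq\bbF_q$ and constants $h,c'$, depending only on $\cC$, such that the following holds for every power $Q\geq c'$ of $q_1$. If $n'-n$ nodes are drawn independently and uniformly from the $\bbF_Q$-points of $V$, then together with $\cC$ they form a code over $\bbF_{Q^h}$ with probability at least $1-c'(n')^{d+1}/Q$.
\end{prop}

\begin{proof}
Fix a repair pattern with $s\geq1$ blanks, and let $R$ be the coordinate ring of $V^s$, which is a domain. View \eqref{eq:test} as a system over $R$ in the entries of the $\mathbf B_j,\mathbf C_j$. It has a solution in a finite extension of the fraction field of $R$. Otherwise the Nullstellensatz would give a nonzero element of $R$ vanishing on all passing tuples, contrary to Proposition~\ref{prop:variety}.

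Choose a basis of this extension that contains $1$, say of size $b$. Let $u\in R\setminus\{0\}$ be a common denominator of its structure constants and of the coordinates of the solution. The solution then lies in a commutative $R[1/u]$-algebra that is free of rank $b$. For a recovery pattern, let $u$ instead be an $F\times F$ minor that does not vanish identically on $V^s$.

These data, for all patterns, and the equations of $V$ involve finitely many elements of $\Fbar$. Let $\bbF_{q_1}$ contain them. Suppose that $y$ is an $\bbF_Q$-point of $V^s$ with $u(y)\neq0$. A recovery pattern then passes at $y$. For a repair pattern, evaluation at $y$ gives a solution in a $b$-dimensional commutative $\bbF_Q$-algebra. Passing to a residue field gives a solution in an extension of $\bbF_Q$ of degree at most $b$. All such extensions lie in $\bbF_{Q^h}$, where $h$ is the factorial of the largest $b$.

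By the Lang--Weil estimates \cite{langweil}, $V$ has $(1+o(1))Q^\delta$ points over $\bbF_Q$, while the proper closed subset $\{u=0\}$ of $V^s$ has $O(Q^{s\delta-1})$. So each test involving new nodes fails with probability $O(1/Q)$, with a constant depending only on $\cC$. There are at most $2(n')^{d+1}$ tests, and the union bound completes the proof.
\end{proof}

\subsection{An Ensemble for the Corner Points}
We return to the setting of Theorem~\ref{thm:corner}. Choose distinct $\lambda_1,\dots,\lambda_n\in\bbK$. Let $\cX$ be the space of polynomials of degree at most $m$, and let $\cY_j\subset\cX$ be the $m$-dimensional subspace of those vanishing at $\lambda_j$. Define
\[
\cN=\Big\{(f_1,\dots,f_n):\ f_j\in\cW_j\otimes\cY_j,\ \ \sum_jf_j=0\ \text{ in }\cF\otimes\cX\Big\}.
\]
Related lifts of repair subspaces by Vandermonde vectors are used for a converse in \cite{tianlin}. With $L=m(n-k-1)$, draw linear maps $\Gamma_j:\cY_j\to\bbK^L$ independently and uniformly. The new node is
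\begin{equation}
\cW_\star=\Gamma(\cN)\subseteq\cF^L,\qquad\text{where}\quad \Gamma(f)=\sum_{j=1}^n(1\otimes\Gamma_j)f_j.
\label{eq:newnode}
\end{equation}
For an $m$-set $M$, let $\cN_M$ consist of those $f\in\cN$ that satisfy
\[
f_j\in\cU_{M,j}\otimes\cY_j\quad(j\in M),\qquad f_l\in\cE_{M+l,l}\otimes\cY_l\quad(l\notin M).
\]
The key fact is that $\cN$ is a direct sum of copies of the nodes outside $A$, for every $(k+1)$-set $A$ at once.

\begin{prop}
\label{prop:N}
For every $(k+1)$-set $A\subseteq I_n$, the map $f\mapsto(f_l)_{l\notin A}$ is a bijection from $\cN$ to $\bigoplus_{l\notin A}\cW_l\otimes\cY_l$. If $M\subseteq A$, it carries $\cN_M$ onto $\bigoplus_{l\notin A}\cE_{M+l,l}\otimes\cY_l$.
\end{prop}

\begin{proof}
For an $(m+1)$-set $G$, consider the summation map
\begin{equation}
\bigoplus_{j\in G}\cE_{G,j}\otimes\cY_j\longrightarrow\cF_G\otimes\cX.
\label{eq:layeriso}
\end{equation}
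An element of its kernel lies in $\cP_G\otimes\cX$. Each coordinate projection is injective on $\cP_G$, so this element lies in $\cP_G\otimes\cY_j$ for every $j\in G$. A polynomial of degree at most $m$ with $m+1$ roots is zero, so the kernel is trivial. Both sides have dimension $m(m+1)w$, and \eqref{eq:layeriso} is bijective.

Summing \eqref{eq:layeriso} over $G\subseteq A$ shows that $\bigoplus_{j\in A}\cW_j\otimes\cY_j\to\cF\otimes\cX$ is bijective. Thus every $(f_l)_{l\notin A}$ has a unique completion to an element of $\cN$.

Put $\cT_M=\bigoplus_{j\in M}\cU_{M,j}$, which equals $\bigoplus_{l\in A\setminus M}\cF_{M+l}$ by \eqref{eq:U}. Summing \eqref{eq:layeriso} only over $M\subset G\subseteq A$ gives a bijection
\[
\bigoplus_{j\in M}\cU_{M,j}\otimes\cY_j\ \oplus\bigoplus_{l\in A\setminus M}\cE_{M+l,l}\otimes\cY_l\longrightarrow\cT_M\otimes\cX .
\]
By Proposition~\ref{prop:U}, $\cT_M$ does not depend on $A$. It therefore also contains $\cE_{M+l,l}$ for $l\notin A$. If $f_l\in\cE_{M+l,l}\otimes\cY_l$ for all $l\notin A$, the sum of these $f_l$ lies in $\cT_M\otimes\cX$, and so their completion lies in $\cN_M$. The opposite inclusion holds by definition.
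\end{proof}

\begin{prop}
\label{prop:random}
For each $k$-set $D\subseteq I_n$, the node \eqref{eq:newnode} is well-aligned with respect to $D$ with probability at least $1-mL\alpha/|\bbK|$.
\end{prop}

\begin{proof}
We have $\Gamma(\cN_M)\subseteq\cT_M^L=\bigoplus_{j\in M}\cU^L_{M,j}$. Let $\varphi_{M,j}$ be the components of $\Gamma$ on $\cN_M$. Fix an old node $a\notin D$ and put $A=D+a$. For $l\notin A$, the layers of $D+l$ give $\cW_l=\bigoplus_{M\subseteq D}\cE_{M+l,l}$. Proposition~\ref{prop:N} then yields
\[
\cN=\bigoplus_{M\subseteq D}\cN_M,\qquad\dim\cN_M=(n-k-1)mw=Lw .
\]
So condition (1) of Definition~\ref{def:well} holds for every choice of the $\Gamma_j$.

For fixed $j\in M\subseteq D$, condition (2) is the nonvanishing of a determinant of degree at most $Lw$ in the entries of $\Gamma_1,\dots,\Gamma_n$. We exhibit one choice at which it is nonzero. Identify $\bbK^L$ with the external direct sum $\bigoplus_{l\notin A}\cY_l$. Let $\Gamma_l$ be the inclusion for $l\notin A$, and zero for $l\in A$. By Proposition~\ref{prop:N}, the map in condition (2) becomes the direct sum, over $l\notin A$, of the maps
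\[
\cE_{M+l,l}\longrightarrow\cE_{M+l,j}\longrightarrow\cQ^D_{M,j},
\]
each tensored with the identity of $\cY_l$. The first arrow takes the $j$-th component in $\cF_{M+l}=\bigoplus_{i\in M}\cE_{M+l,i}$, and is bijective by the definition of a layer. The second is bijective by \eqref{eq:Q}.

The determinant is thus a nonzero polynomial. By the Schwartz--Zippel lemma it vanishes with probability at most $Lw/|\bbK|$. There are $m\binom km$ pairs $(M,j)$, and $\binom kmw=\alpha$.
\end{proof}

\subsection{An Ensemble for MDS Codes}
In the setting of Theorem~\ref{thm:mds} we work with stored values. The file is a column vector $x\in\bbK^{k\alpha}$, where $\bbK$ is a finite extension of $\bbF_q$, and node $j$ holds $c_j=\bG_jx$. Let $\Omega$ be the set of lists $\omega=(\bG_{n+1},\dots,\bG_{n'})$ over $\bbK$ for which the $n'$ nodes form an MDS code. Each determinant involved is a nonzero polynomial in $\omega$, as one sees by substituting unused old nodes. Hence $\Omega$ is nonempty when $\bbK$ is large.

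We use the uniform distribution on $\Omega$ with its exact frequencies: every $\omega\in\Omega$ defines the new nodes on $n'!\,|\mathrm{GL}_\alpha(\bbK)|^k$ stripes. A repair matches stripes whose interference is identical. This is the idea of ergodic interference alignment \cite{nazer}, and the repair inside a matched group is modeled on that of Ye and Barg~\cite{yebarg}. The new issue is that the old nodes cannot vary between stripes, which we handle by changes of basis.

\begin{prop}
\label{prop:ergodic}
Let $|\bbK|$ be large enough in terms of $n'$, $k$ and $\alpha$. Let $i$ be a node and $A$ a set of $d$ helpers, with at most $k+1$ old nodes in $A+i$, and put $t=d-k+1$. Then the stripes can be partitioned into groups of $t$, such that on each group node $i$ is repaired from $\alpha$ symbols per helper.
\end{prop}

\begin{proof}
For $t=1$ this is the MDS property, so let $t\geq2$. Choose a set $O$ of exactly $k+1$ old nodes containing the old members of $A+i$, and fix $o\in O$. Let $B$ consist of $O$ and all the new nodes. The old code gives $c_o=\sum_{j\in O\setminus\{o\}}\mathbf H_jc_j$ with invertible matrices $\mathbf H_j$.

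A \emph{frame} is a list $\omega\in\Omega$ together with matrices $g_j\in\mathrm{GL}_\alpha(\bbK)$ for $j\in O\setminus\{o\}$. Assign $n'!$ of the stripes of $\omega$ to each of its frames. This assignment is used only for the present repair and does not affect what is stored.

A frame defines an MDS code $\cD$ on $B$, viewed as the set of words $(z_j)_{j\in B}$ with $z_j=g_j^{-1}\mathbf H_jc_j$ for $j\in O\setminus\{o\}$ and $z_j=c_j$ otherwise. These words satisfy
\begin{equation}
z_o=\sum_{j\in O\setminus\{o\}}g_jz_j .
\label{eq:frame}
\end{equation}
Conversely, any MDS code on $B$ with the same $k$ and $\alpha$ determines invertible $g_j$ through \eqref{eq:frame}. It then determines a list $\omega$, by expressing the new coordinates in terms of $z_j=g_j^{-1}\mathbf H_j\bG_jx$. The code comes from a frame exactly when $\omega\in\Omega$, and that frame is unique.

Write $A=J\cup\{p_0,\dots,p_{t-1}\}$ with $|J|=k-1$. The code $\cD$ has a unique description
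\[
z_p=\mathbf B_pz_i+\sum_{j\in J}\mathbf A_{pj}z_j,\qquad p\in B\setminus(J+i),
\]
and every $\mathbf B_p$ is invertible. For $\theta\in\bbK^*$, let $\theta\cD$ be obtained by replacing $\mathbf B_{p_s}$ with $\theta^s\mathbf B_{p_s}$ for $0\leq s<t$. Since $t\geq2$, this is a free action of $\bbK^*$ on such descriptions.

Suppose $\cD$ comes from a frame. Then $\theta\cD$ does too, provided that it is MDS and its list $\omega$ lies in $\Omega$. By Cramer's rule, these conditions ask that finitely many rational functions of $\theta$ be defined and nonzero. Their number and degrees are bounded in terms of $n'$, $k$ and $\alpha$, and all the conditions hold at $\theta=1$. For large $\bbK$, an orbit containing one frame therefore contains at least $t$ frames.

Arrange the frames of each orbit in a cycle, and take the window of $t$ consecutive frames starting at each position. Every frame lies in exactly $t$ windows. Using each window $n'!/t$ times partitions the stripes into groups.

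The stripes of one group carry codes $\theta_1\cD,\dots,\theta_t\cD$ with distinct $\theta_v$, and words $z^{(1)},\dots,z^{(t)}$. Each helper $j\in A$ sends the $\alpha$ symbols $y_j=\sum_vz_j^{(v)}$. The failed node computes
\[
\mathbf B_{p_s}^{-1}\Big(y_{p_s}-\sum_{j\in J}\mathbf A_{p_sj}y_j\Big)=\sum_{v=1}^t\theta_v^{\,s}z_i^{(v)},\qquad s=0,\dots,t-1.
\]
This Vandermonde system gives every $z_i^{(v)}$, and hence the contents of node $i$ on the whole group.
\end{proof}

\section{Proof of the Main Results}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
In Proposition~\ref{prop:sample}, take the least power $Q$ of $q_1$ with $Q\geq c'(n')^{d+1}/\epsilon$, and define $L$ by $q^L=Q^h$. The sampled nodes extend $\cC$ with probability at least $1-\epsilon$. Since $q_1$, $h$ and $c'$ depend only on $\cC$, we have $L=O(\log(n'/\epsilon))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corner}]
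By Proposition~\ref{prop:random} and the union bound, $\cW_\star$ is well-aligned with respect to all $\binom nk$ sets $D$ with the stated probability. Every recovery or repair involving the new node takes place inside some $D+\star$, and is covered by Proposition~\ref{prop:well}. All others are carried out on each stripe by the old code.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mbr}]
For $m=1$, Proposition~\ref{prop:layered} gives $\cS_j^i[A]=\cW_i\cap\cW_j$ for every helper set $A$. So every MBR code with $d=k$ is helper-independent. If $n\geq k+2$, we apply Theorem~\ref{thm:corner} repeatedly, enlarging the field when necessary.

If $n=k+1$, the code is layered with weight $\beta$ on every pair. The same holds for $\beta$ stripes of the first $k+1$ nodes of a product-matrix $(n',k,k)$ MBR code, which has unit bandwidth and exists over every large enough field \cite{pm}. The two systems are isomorphic over such a field, and the isomorphism supplies the remaining nodes.
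\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mds} and Corollary~\ref{cor:msr}]
The striped code built from $\Omega$ is MDS on each stripe and does not depend on $i$, $A$ or $d$. Proposition~\ref{prop:ergodic} repairs it with $\alpha$ symbols per helper for every $d-k+1$ stripes. This proves the theorem.

If the old code is MSR with $d=k+1$, then $F=k\alpha$ and $\beta=\alpha/2$, and a repair involves $k+2$ nodes. Either all of them are old and the old repair applies, or at most $k+1$ are old and the theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(a) On this segment $F=k\alpha-e$, where $e=\alpha-\beta$. Given $k+1$ matrices $\bG_j$ of size $\alpha\times F$, let $\cP$ be the space of tuples of row vectors $(v_j)$ with $\sum_jv_j\bG_j=0$. Let $\cP_i$ be its subspace where $v_i=0$. Call the matrices \emph{regular} if any $k$ of them have joint rank $F$ and the $k+1$ spaces $\cP_i$ are linearly independent.

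For regular matrices, $\dim\cP=\alpha+e$ and $\dim\cP_i=e$. Each $\bG_j$ has rank $\alpha$, since a tuple supported on one node lies in two of the $\cP_i$. Let $\cP_0$ be a complement of $\bigoplus_i\cP_i$ in $\cP$. The $j$-th coordinate maps $\cP_0\oplus\bigoplus_{i\neq j}\cP_i$ bijectively onto the space of row vectors of length $\alpha$. The nodes are therefore layered, with weight $e$ on each $k$-set and weight $\alpha-ke$ on the full set. They form a code with bandwidth $(k-1)e+\alpha-ke=\beta$.

Conversely, any $k+1$ nodes of $\cC$ are regular by Proposition~\ref{prop:layered} and \eqref{eq:intrinsic}. For a $k$-set $D$ of old nodes, being regular together with $D$ is a Zariski open condition on the new matrix. It is nonempty, because any old node outside $D$ satisfies it. Over a large enough field, one matrix satisfies it for all $D$. This adds a node, and the step can be repeated.

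(b) The given point is attained by a layered code with integer weight $u\geq1$ on all $\ell$-sets and $v\geq0$ on all $(\ell+1)$-sets. Here $2\leq\ell\leq k-2$, and $v\geq1$ if $\ell=2$. We modify the weights by a standard device from design theory: add to $w_G$ the coefficient of $\prod_{j\in G}x_j$ in
\[
\begin{cases}
(x_1-x_2)(x_3-x_4)(x_5-1), & \ell=2,\\
(x_1-x_2)(x_3-x_4)(x_5-x_6)\prod_{j=7}^{\ell+3}x_j, & \ell\geq3.
\end{cases}
\]
Any set of at most two variables misses one of the three binomial factors. Hence the coefficients of the monomials containing that set sum to zero. The total weight, and the total weight on each node and on each pair, are unchanged. So the new layered code $\cC$ has the same $(\alpha,\beta,F)$. Its weights are nonnegative, and they are not constant on $\ell$-sets.

Suppose $\cC$ has an extension with $L$ stripes to $n'=2k-2\geq k+\ell$ nodes. Proposition~\ref{prop:layered}, with $r=\ell$, applies to every $(k+1)$-set $A$ of its nodes. For $j\in A$, the weights $w'_G$ of its layers satisfy $\sum_{G\ni j}w'_G=L\alpha$ and $\sum_{G\ni j}(|G|-1)w'_G=kL\beta$. Consequently
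\[
\sum_{j\in G\subseteq A,\ |G|=\ell}w'_G=L(\ell\alpha-k\beta).
\]
By \eqref{eq:intrinsic}, the weights on the left do not depend on $A$, and they equal $Lw_G$ when $G$ consists of old nodes.

Gottlieb's theorem \cite{gottlieb} states that a rational-valued function on the $s$-subsets of an $N$-set is determined by its sums inside the $k$-subsets, whenever $s\leq k\leq N-s$. Apply it to the $N=n'-1$ nodes other than $j$, with $s=\ell-1$. It gives $w'_G=L(\ell\alpha-k\beta)/\binom{k}{\ell-1}$ for every $\ell$-set $G$ containing $j$. As $j$ is arbitrary, the weights of $\cC$ are constant on $\ell$-sets, a contradiction.
\end{proof}

\appendices
\section{Proof of Proposition~\ref{prop:layered}}
We rederive the linear bound \eqref{eq:tradeoff} of \cite{emt,prakash,duursma} in a form that exposes its equality case. Like \cite{prakash}, we work with the relations among the nodes.

\begin{prop}
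\label{prop:idem}
Let $e_1,\dots,e_n$ be idempotent maps on a $\rho$-dimensional space $\cP$. Let $\cR_j$ be their images and $a=\sum_j\dim\cR_j$. For every integer $r\geq1$,
\[
\sum_{i<j}\rk(e_je_i)\geq ra-\binom{r+1}2\rho .
\]
If equality holds, then $e_2\cR_1\subseteq\cR_1$.
\end{prop}

\begin{proof}
Put $\cV_0^j=\cP$ for all $j$. For $s\geq1$ put $\cV_s^0=0$ and
\[
\cV_s^j=\cV_s^{j-1}+(\cV_{s-1}^{j-1}\cap\cR_j).
\]
These spaces decrease with $s$. The list $(\cV_s^j)_{s\geq1}$ arises from $(\cV_s^{j-1})_{s\geq1}$ and $\cR_j$ as follows: for $s=1,2,\dots$, replace the pair $\cV_s^{j-1}$, $\cV_{s-1}^{j-1}\cap\cR_j$ by its sum and its intersection. Such a replacement preserves the total dimension. It does not increase the total dimension of the images under any linear map. Hence $\sum_{s\geq1}\dim\cV_s^n=a$, and
\begin{equation}
\sum_{i=1}^{j-1}\dim e_j\cR_i\ \geq\ \sum_{s\geq1}\dim e_j\cV_s^{j-1}\ \geq\ \sum_{s\geq1}x_s,
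\label{eq:step}
\end{equation}
where $x_s=\dim(\cV_s^{j-1}\cap\cR_j)$.

Since $\dim\cV_s^j-\dim\cV_s^{j-1}=x_{s-1}-x_s$, the last sum in \eqref{eq:step} equals $\sum_{s\geq1}(s-1)(\dim\cV_s^j-\dim\cV_s^{j-1})$. Summing over $j$ and using $0\leq\dim\cV^n_s\leq\rho$, we obtain
\[
\sum_{i<j}\rk(e_je_i)\geq\sum_{s\geq1}(s-1)\dim\cV_s^n\geq ra-\sum_{s=1}^r(r+1-s)\rho ,
\]
which is the claimed bound. Equality forces equality in \eqref{eq:step} for $j=2$, that is, $\dim e_2\cR_1=\dim(\cR_1\cap\cR_2)$. As $\cR_1\cap\cR_2\subseteq e_2\cR_1$, the two spaces coincide.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layered}]
Let $n=k+1$ and $a=\sum_j\dim\cW_j$. The space $\cP$ of relations among all nodes has dimension $\rho=a-F$. Let $\pi_j:\cP\to\cW_j$ be its coordinate maps. The repair of node $i$ provides a linear map $\sigma_i:\cW_i\to\cP$ such that $\pi_i\sigma_i$ is the identity and $\pi_j\sigma_i(\cW_i)\subseteq\cS_j^i$ for $j\neq i$. Then $e_i=\sigma_i\pi_i$ is an idempotent with kernel $\ker\pi_i$, and its image $\cR_i$ has dimension $\dim\cW_i$. Moreover, $\rk(e_je_i)=\dim\pi_j\cR_i\leq\beta$ for $j\neq i$.

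Apply Proposition~\ref{prop:idem} to any ordering of the nodes and to its reverse. Adding the two bounds gives
\[
n(n-1)\beta\ \geq\ \sum_{i\neq j}\rk(e_je_i)\ \geq\ r(r+1)F-r(r-1)a\ \geq\ r(r+1)F-r(r-1)n\alpha .
\]
The two ends are equal by hypothesis. Thus $\dim\cW_j=\alpha$, and $\pi_j\cR_i=\cS_j^i$ has dimension $\beta$. Proposition~\ref{prop:idem} is also tight for every ordering, so each $e_j$ preserves the image of each $e_i$. The transposed idempotents have the same ranks and the same sum $\sum_{i\neq j}\rk(e_je_i)$, so they are tight as well. This shows that each $e_j$ preserves the kernel of each $e_i$. Hence the $e_j$ commute.

We can therefore write $\cP=\bigoplus_G\cP_G$, where $e_j$ is the identity on $\cP_G$ for $j\in G$ and zero otherwise. Relations in $\cP_G$ are supported on $G$, so $\cP_G=0$ when $|G|\leq1$. Put $w_G=\dim\cP_G$ and $\cE_{G,j}=\pi_j\cP_G$. The map $\pi_j$ is surjective, with kernel $\bigoplus_{G\not\ni j}\cP_G$. This gives $\cW_j=\bigoplus_{G\ni j}\cE_{G,j}$ with $\cE_{G,j}\cong\cP_G$, and the identity $\cS_j^i=\pi_j\cR_i$ gives \eqref{eq:layerrepair}. Finally,
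\[
\cF\cong\Big(\bigoplus_j\cW_j\Big)\Big/\cP\cong\bigoplus_G\Big[\Big(\bigoplus_{j\in G}\cE_{G,j}\Big)\Big/\cP_G\Big]
\]
is a direct sum of layers.

Counting dimensions, $n\alpha=\sum_G|G|w_G$, $n(n-1)\beta=\sum_G|G|(|G|-1)w_G$ and $F=\sum_G(|G|-1)w_G$. Equality in \eqref{eq:tradeoff} becomes
\[
\sum_G(|G|-r)(|G|-r-1)\,w_G=0 .
\]
All terms are nonnegative, so only the sizes $r$ and $r+1$ occur.

At the $m$-th corner, choose $r\in\{m,m+1\}$ with $2\leq r\leq k$. There $(m+1)F=mn\alpha$, which reads $\sum_G(|G|-m-1)w_G=0$. The nonzero terms would all have the same sign, so only the size $m+1$ occurs.
\end{proof}

\end{document}
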